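# Convergence of SOAP in Its Own Eigenbasis: Effective-Dimension Rates and a Separation from Adam and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing convergence guarantees for SOAP hold for arbitrary rotation matrices. They therefore hold for Adam too, and cannot say what Shampoo's eigenbasis contributes. We analyze SOAP with that eigenbasis, refreshed periodically, and with a second moment that is never transported between bases. For smooth nonconvex problems on $m\times n$ matrices, $m\le n$, with bounded noise, we prove a nuclear-norm rate whose leading term depends on an effective dimension of the gradient noise instead of the matrix size. No eigengap is assumed, the noise subspace may move, and the true gradient may have full rank. For rank-one noise the leading term is $(\sigma^2L\Delta/K)^{1/4}$ up to logarithms. On the same class, we show that Muon loses a factor $\Omega(m^{1/4})$ and Adam a factor $\Omega(m^{1/2})$, for every choice of constant hyperparameters. At high accuracy they need $\widetilde\Omega(m)$ and $\widetilde\Omega(m^2)$ times as many iterations as SOAP. The main tool is a contraction across spectral bands, which confines the rotated noise to a small corner of the matrix even when the eigenvectors never settle.

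## 1 Introduction

SOAP (Vyas et al., 2025) runs Adam (Kingma and Ba, 2015) in the eigenbasis of the two factors of Shampoo (Gupta et al., 2018). Together with Muon (Jordan et al., 2024), it is a leading alternative to Adam for training language models. Sun, Li and Lin (2026) proved that SOAP reduces the average nuclear norm of the gradient at a rate with leading term
$$
\sqrt{m+n}\,\Big(\frac{\sigma^2L\Delta}{K}\Big)^{1/4}. \tag{1}
$$
Their theorem allows any orthogonal rotations, including the identity, so it assigns Adam the same rate. It leaves open whether computing the eigenbasis brings any provable benefit.

Three difficulties stand in the way. The basis is stale, and without an eigengap it can change completely at each refresh. The second moment is not transported, so one entry mixes measurements taken along different directions. Finally, the basis is computed from signal and noise together, and the signal depends on the algorithm's own past steps.

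### 1.1 Contributions

1. We prove that SOAP converges, with high probability, at a rate with leading term
$$
\widetilde O\Big(\Big(\frac{d\,\sigma_*^2L\Delta}{K}\Big)^{1/4}\Big),
$$
where $d$ and $\sigma_*$ are determined by the noise spectrum (Theorem 1). With a suitable $\varepsilon$, the product $d\sigma_*^2$ never exceeds $2m^2\sigma^2$, which recovers (1) up to logarithms. It is polynomially smaller for every summable power-law spectrum, and at most $r^3\sigma^2$ for noise of rank $r$.

2. We show that the gain comes from the eigenbasis. One convex problem with rank-one noise forces the factor $\sqrt m$ on Adam for all constant hyperparameters (Theorem 2). Hence no analysis valid for arbitrary rotations can give Theorem 1.

3. We prove a lower bound for Muon on the same class (Theorem 3). To our knowledge, these are the first complexity separations of SOAP from Adam and from Muon.

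4. Technically, we prove a confinement lemma for the untransported second moment (Lemma 1). It uses no eigenvector perturbation theory.

**Table 1.** Dimension factors for rank-one noise and large $K$.

| Optimizer | Factor in the rate | Factor in the iteration count |
|---|---|---|
| Any rotation (Sun et al., 2026) | $O(\sqrt{m+n})$ | $O((m+n)^2)$ |
| Adam (Theorem 2) | $\Omega(m^{1/2})$ | $\Omega(m^2)$ |
| Muon (Theorem 3) | $\Omega(m^{1/4})$ | $\Omega(m)$ |
| SOAP (Theorem 1) | $\mathrm{polylog}(m)$ | $\mathrm{polylog}(m)$ |

### 1.2 Problem Settings, Notations, and Assumptions

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$, where $m\le n$ after transposition. Let $f^*=\inf f$, and let $\Delta>0$ satisfy $f(X_1)-f^*\le\Delta$. The oracle returns $G_k$ at $X_k$. Write $\nabla_k=\nabla f(X_k)$ and $\xi_k=G_k-\nabla_k$. Let $\mathcal F_k$ be the history through step $k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

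The unmarked norm $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_*$ is the nuclear norm. For $A\succeq0$, the eigenvalues $\lambda_i(A)$ are nonincreasing and padded with zeros, and $\Lambda_q(A)=\sum_{i>q}\lambda_i(A)$.

**Assumption 1.** $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$ for all $X,Y$.

**Assumption 2.** $\mathbb E_k[\xi_k]=0$.

**Assumption 3.** $\|\xi_k\|\le\sigma$ almost surely, where $\sigma>0$.

**Assumption 4 (noise profile).** Let $\sigma=\tau_0\ge\tau_1\ge\dots\ge\tau_n\ge0$, and split the iterations into consecutive blocks of length $W$. For each block and each $1\le r\le n$, there are orthogonal projectors $\Pi,\Pi'$ of rank at most $r$, determined by the history before the block, such that throughout the block
$$
\mathbb E_k\|(I-\Pi)\xi_k\|^2\le\tau_r^2,\qquad \mathbb E_k\|\xi_k(I-\Pi')\|^2\le\tau_r^2 .
$$

Assumption 4 always holds with $\tau_r\equiv\sigma$, so it only measures structure. The projectors are unknown to the algorithm and may change arbitrarily between blocks. Under the common conditions $\mathbb E_k[\xi_k\xi_k^\top]\preceq\Sigma_L$ and $\mathbb E_k[\xi_k^\top\xi_k]\preceq\Sigma_R$ (Li, Dong and Lin, 2026), it holds for every $W$ with $\tau_r^2=\min\{\sigma^2,\max(\Lambda_r(\Sigma_L),\Lambda_r(\Sigma_R))\}$.

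For the stabilization parameter $\varepsilon=\delta^2>0$, define
$$
\sigma_*=\max_{1\le r\le m}\sqrt r\,\tau_{r-1},\qquad d=\min_{1\le r\le n}\Big(r^2+\frac{\tau_r^2}{\varepsilon}\Big). \tag{2}
$$
Here $\sigma_*$ measures the noise on the nuclear-norm scale. The number $d$ bounds how many entries would have noise above $\delta$ in an ideal basis.

We place no rank condition on $\nabla_k$. Experiments suggest that noise concentrates stochastic gradients in a few directions, while useful progress occurs in the remaining ones (Song et al., 2025).

### 1.3 Related Work

The closest works are Li and Lin (2026) and Sun et al. (2026), which treat arbitrary rotations. Our final step is a one-sided form of the latter's trace-control argument. Li, Dong and Lin (2026) obtain (1) for Shampoo. Vyas et al. (2025, Claim 1) identify the marginals of SOAP's second moment with Shampoo's eigenvalues for exact population statistics. That identity fails for running averages in a moving basis, and Lemma 1 replaces it.

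Benefits of low-rank structure are known for one-sided Shampoo (An et al., 2025; Xie et al., 2025) and for sketched preconditioners (Feinberg et al., 2023). Those methods apply a matrix function of a Gram matrix or its sketch, which SOAP does not.

Jiang et al. (2025) separate AdaGrad from SGD, and Tao et al. (2026) separate Muon from SGD. Hübler et al. (2026) prove that Muon is optimal under spectral smoothness and a nuclear-norm moment bound. Their hard noise spreads over $m$ directions, so their result is consistent with ours.

We use several established devices: the log-determinant potential (Hazan et al., 2007), the trace-exponential method (Ahlswede and Winter, 2002), the logarithmic bound on Adam's normalized gradients (Défossez et al., 2022), and control of the gradient along the trajectory (Li, Rakhlin and Jadbabaie, 2023). Making adaptive step sizes deterministic in a lower bound follows Drori and Shamir (2020). That skewed noise misleads sign methods is known from Karimireddy et al. (2019).

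## 2 The Three Optimizers

### 2.1 SOAP

We study SOAP as formulated in Algorithm 2 of Sun et al. (2026).

> **Algorithm 1 (SOAP).** The parameters are $\eta,\theta,\beta,\varepsilon,T$. Start with $M_0,V_0,\mathbf L_0,\mathbf R_0$ equal to zero and any orthogonal $P_1,Q_1$. For $k=1,\dots,K$:
>
> 1. $M_k=\theta M_{k-1}+(1-\theta)G_k$.
> 2. $V_k=\beta V_{k-1}+(1-\beta)(P_k^\top G_kQ_k)^2$ and $D_k=\sqrt{V_k+\varepsilon}$, entrywise.
> 3. $X_{k+1}=X_k-\eta P_k\dfrac{P_k^\top M_kQ_k}{D_k}Q_k^\top$, with entrywise division.
> 4. $\mathbf L_k=\beta\mathbf L_{k-1}+(1-\beta)G_kG_k^\top$ and $\mathbf R_k=\beta\mathbf R_{k-1}+(1-\beta)G_k^\top G_k$.
> 5. If $T$ divides $k$, let $P_{k+1},Q_{k+1}$ be eigenbases of $\mathbf L_k,\mathbf R_k$, ordered by nonincreasing eigenvalue. Otherwise keep the old bases.

Ties may be broken by any measurable rule. We write step 3 as $X_{k+1}=X_k-\eta\mathcal A_kM_k$. The linear map $\mathcal A_k$ is self-adjoint and satisfies $0\prec\mathcal A_k\preceq\delta^{-1}I$.

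The matrix $V_k$ need not resemble the spectrum of $\mathbf L_k$. For example, take $m=n=2$ and $T=1$, and let $G_k$ alternate between $\mathrm{diag}(1,0)$ and $\mathrm{diag}(0,1)$. Each gradient after the first lands in entry $(2,2)$. Thus $V_{k,11}\to0$, although both eigenvalues of $\mathbf L_k$ are eventually near $1/2$ when $\beta$ is near one.

### 2.2 Adam and Muon

Adam is Algorithm 1 with $P_k\equiv I$ and $Q_k\equiv I$. Muon uses the same momentum and subtracts $\eta UV^\top$, where $M_k=U\Sigma V^\top$ is the compact singular value decomposition. Throughout, $w=1/(1-\theta)$.

## 3 Convergence Analysis of SOAP

Fix a failure probability $p\in(0,1)$, and put
$$
\Gamma=\sigma+2\sqrt{L\Delta},\quad \nu=\sqrt{\frac{L\Delta}{K}},\quad \ell=\Big\lceil\ln\frac{3m(1+\Gamma^2/\varepsilon)}{p}\Big\rceil,\quad \ell'=\ell+\ln(2Kn),\quad N=K\ell^7d .
$$
Let $\kappa\in(0,1/4]$ be a sufficiently small constant depending only on $\theta$. In this section Assumptions 1–4 hold, $1\le T\le W\le K$, $W\ge2$, and
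$$
\beta=1-\frac1W,\qquad \eta=\frac{\kappa}{\ell^4}\sqrt{\frac{\Delta}{dLK}}, \tag{3}
$$
$$
\frac{\ell'T\Gamma^2}{W\varepsilon}\le\kappa^2,\qquad \frac{\ell^3\sqrt d\,\Gamma^4}{W^2\delta^3\nu}\le\kappa,\qquad \frac{\theta\sigma^2}{T\delta\nu}\le\kappa . \tag{4}
$$

Appendix A defines an event $\mathcal E$ of probability at least $1-p$, on which all further arguments are deterministic. Call $t\le K$ *regular* if $\|\nabla_k\|\le2\sqrt{L\Delta}$ for all $k\le t$. We measure progress by
$$
s_k=\langle\nabla_k,\mathcal A_k\nabla_k\rangle,\qquad S_t=\sum_{k\le t}s_k,\qquad \bar s_k=\frac1W\sum_{j\le k}\beta^{(k-j)/2}s_j .
$$

### 3.1 Confining the Rotated Noise

Let $E_j(q)$ project onto the columns of $P_j$ with index greater than $q$; it is zero if $q\ge m$. Define
$$
v_k(q)=\frac1W\sum_{j\le k}\beta^{k-j}\|E_j(q)G_j\|^2,\qquad z_k(q)=\frac1W\sum_{j\le k}\beta^{k-j}\|E_j(q)\xi_j\|^2 .
$$
Thus $v_k(q)$ is the sum of the entries of $V_k$ below row $q$, and $z_k(q)$ is the noise energy that has leaked into those rows.

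**Lemma 1 (confinement).** *On $\mathcal E$, let $k$ be regular, $1\le r\le n$, and $q_r=128r\ell^2(2\ell+1)$. Then, for an absolute constant $C$,*
$$
v_k(q_r)+z_k(q_r)\le C\big(\tau_r^2+r\ell^2\varepsilon+\bar s_k^2\big),\qquad v_k(0)\le4\sigma^2+4\bar s_k^2+\varepsilon .
$$
*The same holds for columns.*

The proof closes a loop of three inequalities. The mass of $V_k$ below row $q$ dominates the eigenvalue tail of $\mathbf L_k$. A small eigenvalue limits how much noise can leak past the corresponding row. Any mass that is not noise is paid for by progress. Together these halve $v_k(q)$, up to an additive error, whenever $q$ increases by $128r\ell^2$.

Only $\widetilde O(d)$ entries therefore carry substantial normalized noise.

**Lemma 2.** *On $\mathcal E$, every regular $t$ satisfies, for an absolute constant $C$,*
$$
\sum_{k\le t}\|\mathcal A_k\xi_k\|^2\le C\Big(N+\frac{S_t^2}{W\varepsilon}\Big).
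$$

### 3.2 Bounding the Normalized Rotated Gradient

Lemma 2 bounds noise by progress, and the descent inequality bounds progress by noise. An induction resolves this circular dependence without assuming bounded gradients.

**Lemma 3.** *On $\mathcal E$, we have $f(X_{t+1})-f^*+\eta S_t\le2\Delta$ for all $t\le K$. In particular, $K$ is regular.*

### 3.3 Trace Control and the Convergence Rate

Applying Lemma 1 at all dyadic ranks controls the sum of the row maxima of $D_k$. This converts Lemma 3 into a nuclear-norm bound.

**Theorem 1.** *For every $\theta\in[0,1)$ there are constants $\kappa$ and $C$, depending only on $\theta$, with the following property. Suppose that Assumptions 1–4, (3) and (4) hold, with $1\le T\le W\le K$ and $W\ge2$. Then, with probability at least $1-p$, Algorithm 1 satisfies*
$$
\frac1K\sum_{k=1}^K\|\nabla f(X_k)\|_*\le C\ell^4\left[\Big(\frac{d\,(\sigma_*+m\sqrt\varepsilon)^2L\Delta}{K}\Big)^{1/4}+m^{1/4}\Big(\frac{dL\Delta}{K}\Big)^{1/2}\right].
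$$

For a fixed profile and any fixed $\varepsilon>0$, conditions (4) hold for large $K$ provided that $W\gg T\log K$, $W\gg K^{1/4}$, and either $\theta=0$ or $T\gg\sqrt K$. Without momentum, the noise subspace may thus change almost $K^{3/4}$ times.

Take $\varepsilon=(\sigma_*/m)^2$. Then $\ell=O(\log(2m\Gamma/(\sigma p)))$ does not depend on $K$, and the leading term is $\widetilde O((d\sigma_*^2L\Delta/K)^{1/4})$. Table 2 follows from $d\sigma_*^2\le r^2\sigma_*^2+m^2\tau_r^2$.

**Table 2.** The factor that replaces $(m+n)^2$ in the iteration count.

| Noise profile | Choice of $r$ | $d\sigma_*^2/\sigma^2$ |
|---|---|---|
| Arbitrary | $1$ | $\le2m^2$ |
| $\tau_r^2=\sigma^2r^{1-a}$, $1<a<2$ | $\lceil m^{a/(a+1)}\rceil$ | $O(m^{2-a(a-1)/(a+1)})$ |
| $\tau_r^2=\sigma^2r^{1-a}$, $a\ge2$ | $\lceil m^{2/(a+1)}\rceil$ | $O(m^{4/(a+1)})$ |
| $\tau_r=0$ | $r$ | $\le r^3$ |

The theorem also applies at every finite horizon. For example, let $\tau_1=0$, $\sigma^2=L\Delta=1$, $W=K$ and $\theta=0$. Then $\varepsilon=C(T/K)\ln^2(2Kn/p)$ satisfies (4), and the rate is
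$$
\widetilde O\Big(K^{-1/4}\big(1+m^2T/K\big)^{1/4}\Big).
$$
So $\varepsilon$ may vanish with $K$, and about $m^2$ refreshes over the whole run suffice for the full gain. For any fixed momentum, $T=\lceil K^{2/3}\rceil$ gives $\widetilde O(K^{-1/4}+\sqrt m\,K^{-1/3})$.

## 4 Lower Bounds for Adam and Muon

A *rank-one instance* consists of an objective, an initial point with $f(X_1)-f^*\le\Delta$, and an oracle. They must satisfy Assumptions 1–3, with every $\xi_k$ a scalar multiple of one fixed rank-one matrix. Assumption 4 then holds with $\tau_1=0$, so Theorem 1 applies with $d=1$ and $\sigma_*=\sigma$.

Below, $c>0$ is an absolute constant, $K_0$ depends only on $L\Delta/\sigma^2$, and $2\le m\le n$.

### 4.1 Adam

**Theorem 2.** *For every $K\ge K_0$ there is a convex rank-one instance with the following property. For all $\eta,\varepsilon>0$ and $\theta,\beta\in[0,1)$, with probability at least $c$, Adam satisfies*
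$$
\frac1K\sum_{k=1}^K\|\nabla f(X_k)\|_*\ge c\,\sqrt m\,\Big(\frac{\sigma^2L\Delta}{K}\Big)^{1/4}.
$$

The noise is a multiple of the all-ones matrix. Adam sees it in every entry of a high-rank signal, whereas SOAP moves it into a corner. Rotating the instance gives the same bound for any prescribed constant rotations. In particular, the dimension factor in (1) is tight for Adam on square matrices, even with rank-one noise.

### 4.2 Muon

**Theorem 3.** *For every $K\ge K_0m$, $\eta>0$ and $\theta\in[0,1)$, there is a rank-one instance on which, with probability at least $1/2$, Muon satisfies*
$$
\frac1K\sum_{k=1}^K\|\nabla f(X_k)\|_*\ge c\,m^{1/4}\Big(\frac{\sigma^2L\Delta}{K}\Big)^{1/4}.
$$

Muon uses one averaging length for all directions. A single noisy direction forces that length to be large, which then slows down the noiseless directions.

## 5 Conclusion

Shampoo's eigenbasis lets SOAP pay for the effective dimension of the noise instead of the matrix size. This holds despite stale bases, repeated eigenvalues and an untransported second moment. For rank-one noise, it saves a factor of nearly $m^2$ in iterations over Adam and nearly $m$ over Muon.

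**Limitations.** Theorem 1 requires bounded noise, which is stronger than bounded variance. It uses problem-dependent parameters, $\beta$ close to one, and exact eigenvectors rather than a single QR step. With momentum it requires long refresh periods. We do not claim that the factor $r^3$ or the logarithms are optimal, and we do not separate SOAP from Shampoo. The lower bounds concern constant hyperparameters. The noisy oracle in Theorem 3 depends on the history, as Assumptions 2–3 allow.

## A Proofs for SOAP

We repeatedly use the following consequences of (3) and the first condition in (4):
$$
T\Gamma^2\le W\varepsilon,\qquad \ell L\Delta\le\kappa^2W\varepsilon,\qquad \eta L\le\nu\le\kappa\delta,\qquad \eta^2LN=\kappa^2\Delta/\ell . \tag{5}
$$
The definition of $\bar s_k$ gives
$$
\max_{k\le t}\bar s_k\le S_t/W,\qquad \sum_{k\le t}\bar s_k\le2S_t . \tag{6}
$$

Let $\Xi_k=W^{-1}\sum_{j\le k}\beta^{k-j}\xi_j\xi_j^\top$ and $\chi_k=\mathbf 1\{\|\nabla_k\|\le2\sqrt{L\Delta}\}$. Let $\widetilde{\mathcal A}_k$ be $\mathcal A_k$ with $D_{k-1}$ in place of $D_k$, keeping the bases $P_k,Q_k$. Here $D_0$ has all entries equal to $\delta$. Both $\chi_k$ and $\widetilde{\mathcal A}_k$ are $\mathcal F_{k-1}$-measurable. Put $\varphi_k=\chi_k\langle\nabla_k,\widetilde{\mathcal A}_k\xi_k\rangle$.

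**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-p$ on which the following hold, together with the column versions of (a) and (b).*

*(a) $\Xi_k\preceq4\mathbf L_k+\varepsilon I$ for every regular $k$.*

*(b) $\sum_{k\in\text{block}}\|(I-\Pi)\xi_k\|^2\le W(2\tau_r^2+\varepsilon)$ for every block and every $r$.*

*(c) $-\eta\sum_{k\le t}\varphi_k\le\kappa\Delta+\frac{\eta^2\ell}{\kappa\Delta}\sum_{k\le t}\varphi_k^2$ for every $t\le K$.*

*Proof.* (a) Fix $k$. For $j\le k$, let
$$
Z_j=\frac{\beta^{k-j}\chi_j}{16\Gamma^2}\big(\xi_j\xi_j^\top-4G_jG_j^\top\big).
$$
If $\chi_j=1$ then $\|G_j\|\le\Gamma$. Hence $\|Z_j\|_{op}\le1$, and the inequality $(A-B)^2\preceq2A^2+2B^2$ gives
$$
Z_j^2\preceq\frac{\beta^{k-j}\chi_j}{16\Gamma^2}\Big(\tfrac18\xi_j\xi_j^\top+2G_jG_j^\top\Big).
$$
Since $\mathbb E_j[G_jG_j^\top]\succeq\mathbb E_j[\xi_j\xi_j^\top]$, we get $\mathbb E_je^{Z_j}\preceq I+\mathbb E_j[Z_j+Z_j^2]\preceq I$.

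Iterating the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ yields $\mathbb E\operatorname{tr}\exp(\sum_jZ_j)\le m$. Thus $\sum_jZ_j\preceq\ell'I$ except with probability $me^{-\ell'}$. For regular $k$ this is (a), because $16\ell'\Gamma^2/W\le\varepsilon$. A union bound over $k$ and both sides costs at most $2Kne^{-\ell'}\le p/3$.

(b) The variable $y_k=\|(I-\Pi)\xi_k\|^2/\sigma^2$ lies in $[0,1]$, so $\mathbb E_ke^{y_k}\le\exp(2\tau_r^2/\sigma^2)$. The block sum in (b) is therefore at most $2W\tau_r^2+\ell'\sigma^2$, except with probability $e^{-\ell'}$. Use $\ell'\sigma^2\le W\varepsilon$ and a union bound over at most $2Kn$ cases.

(c) Let $y_k=-\eta\ell\varphi_k/(\kappa\Delta)$. Then $\mathbb E_ky_k=0$, and
$$
|y_k|\le2\sqrt{\ell/N}\,\sigma/\delta\le2\kappa\le1/2 .
$$
Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process $\exp\sum_{k\le t}(y_k-y_k^2)$ is a supermartingale. By the maximal inequality, its exponent exceeds $\ell$ for some $t$ with probability at most $e^{-\ell}\le p/3$. ∎

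### Proof of Lemma 1

Fix $k$. For $j\le k$, put
$$
\omega_j=\beta^{k-j}/W,\qquad \widehat{\mathbf L}_j=\beta^{k-j}\mathbf L_j=\sum_{i\le j}\omega_iG_iG_i^\top,\qquad \widehat\Xi_j=\beta^{k-j}\Xi_j .
$$
Both matrix sequences are nondecreasing in $j$. Let $j^-=T\lfloor(j-1)/T\rfloor$. Then $P_j$ is an ordered eigenbasis of $\widehat{\mathbf L}_{j^-}$. This includes the case $j^-=0$, where the matrix is zero.

**Step 1: the second moment dominates the eigenvalue tail.** For $q\le m$, $\Lambda_q(A)$ is the minimum of $\operatorname{tr}(EA)$ over projectors $E$ of rank $m-q$. Therefore
$$
\Lambda_q(\widehat{\mathbf L}_j)\le\operatorname{tr}\big(E_j(q)\widehat{\mathbf L}_j\big)=\Lambda_q(\widehat{\mathbf L}_{j^-})+\sum_{j^-<i\le j}\omega_i\|E_i(q)G_i\|^2 .
$$
Summing over refresh periods gives
$$
\Lambda_q(\mathbf L_k)\le v_k(q), \tag{7}
$$
which is trivial for $q>m$.

**Step 2: a small eigenvalue limits leakage.** Let $\lambda=\lambda_{q+1}(\mathbf L_k)+\varepsilon$. The range of $E_j(q)$ is spanned by eigenvectors of $\widehat{\mathbf L}_{j^-}$ with eigenvalues at most $\lambda$. So
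$$
E_j(q)\preceq2\lambda(\widehat{\mathbf L}_{j^-}+\lambda I)^{-1}.
$$
By Lemma 4(a) and $T\sigma^2/W\le\varepsilon$,
$$
\widehat\Xi_j+\lambda I\preceq\widehat\Xi_{j^-}+(\varepsilon+\lambda)I\preceq4(\widehat{\mathbf L}_{j^-}+\lambda I).
$$
Hence $E_j(q)\preceq8\lambda(\widehat\Xi_j+\lambda I)^{-1}$. Concavity of $\ln\det$ now gives
$$
z_k(q)\le8\lambda\sum_{j\le k}\operatorname{tr}\big[(\widehat\Xi_j+\lambda I)^{-1}(\widehat\Xi_j-\widehat\Xi_{j-1})\big]\le8\lambda\ln\det(I+\Xi_k/\lambda).
$$

To bound the determinant, consider the block containing $k$ and the $\ell$ preceding blocks. The ranges of their rank-$r$ projectors span a space of dimension at most $2r\ell$. The weights $\omega_j$ are at most $1/W$ in the current block, and at most $e^{-(a-1)}/W$ in the $a$-th preceding block. All older steps have total weight at most $e^{-\ell}$. Lemma 4(b) therefore gives
$$
\Lambda_{2r\ell}(\Xi_k)\le3(2\tau_r^2+\varepsilon)+e^{-\ell}\sigma^2\le6\tau_r^2+4\varepsilon .
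$$
Each of the first $2r\ell$ eigenvalues contributes at most $\ln(1+\sigma^2/\varepsilon)\le\ell$ to the log-determinant. For the others, use $\ln(1+x)\le x$. We obtain
$$
z_k(q)\le16r\ell^2\lambda_{q+1}(\mathbf L_k)+48(\tau_r^2+r\ell^2\varepsilon). \tag{8}
$$

**Step 3: signal mass is paid for by progress.** Every entry of $D_j$ below row $q$ is at most $\sqrt{v_j(q)+\varepsilon}$. Hence $\|E_j(q)\nabla_j\|^2\le s_j\sqrt{v_j(q)+\varepsilon}$. Also $\beta^{k-j}v_j(q)\le v_k(q)$. Therefore
$$
v_k(q)\le2z_k(q)+2\bar s_k\sqrt{v_k(q)+\varepsilon}\le2z_k(q)+2\bar s_k^2+\tfrac12(v_k(q)+\varepsilon),
$$
that is,
$$
v_k(q)\le4z_k(q)+4\bar s_k^2+\varepsilon . \tag{9}
$$
At $q=0$ this proves the second claim.

**Step 4: contraction.** Let $h=128r\ell^2$. By (7), $h\lambda_{q+h+1}(\mathbf L_k)\le v_k(q)$. Substituting into (8) and (9),
$$
z_k(q+h)\le\tfrac18v_k(q)+48(\tau_r^2+r\ell^2\varepsilon),
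$$
$$
v_k(q+h)\le\tfrac12v_k(q)+C(\tau_r^2+r\ell^2\varepsilon+\bar s_k^2).
$$
Iterate the second inequality $2\ell$ times from $q=0$, using $4^{-\ell}\sigma^2\le\varepsilon$. Then apply both inequalities once more. Transposing the argument gives the statement for columns. ∎

### Proof of Lemma 2

Choose $r$ attaining $d$ in (2), and let $q=q_r\le384r\ell^3$. We work in the rotated coordinates.

First fix an entry in the leading $q\times q$ corner. Let $g_k$ and $a_k$ be that entry of $P_k^\top G_kQ_k$ and of $D_k$. Since $a_k^2\ge\beta a_{k-1}^2+g_k^2/W$,
$$
\sum_{k\le t}\frac{g_k^2}{a_k^2}\le W\sum_{k\le t}\ln\frac{a_k^2}{\beta a_{k-1}^2}\le W\ell+2K\le3K\ell .
$$
Now use $\xi_k=G_k-\nabla_k$ and $\|\mathcal A_k\nabla_k\|^2\le s_k/\delta$. The corner contributes at most $6q^2K\ell+2S_t/\delta$.

The rows below $q$ contribute at most
$$
\frac1\varepsilon\sum_{k\le t}\|E_k(q)\xi_k\|^2=\frac1\varepsilon\Big(Wz_t(q)+\sum_{k<t}z_k(q)\Big)\le C\Big(\frac{K\tau_r^2}{\varepsilon}+Kr\ell^2+\frac{S_t^2}{W\varepsilon}\Big),
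$$
by Lemma 1 and (6). The columns beyond $q$ obey the same bound. Finally, $S_t/\delta\le W+S_t^2/(W\varepsilon)$. ∎

### Proof of Lemma 3

Here $C$ may depend on $\theta$ but not on $\kappa$. We use induction on $t$, the case $t=0$ being immediate.

Suppose the claim holds up to $t-1$. Smoothness gives $\|\nabla_k\|^2\le2L(f(X_k)-f^*)\le4L\Delta$ for $k\le t$, so $t$ is regular. Also $\eta s_t\le4\eta L\Delta/\delta\le\Delta$. Write $A_k=\mathcal A_k\nabla_k$. Unlabelled sums run over $k\le t$. By (5) and Lemma 2,
$$
S_t\le\frac{3\Delta}{\eta},\qquad \frac{S_t^2}{W\varepsilon}\le9N,\qquad \sum\|A_k\|^2\le\frac{S_t}{\delta}\le10N,\qquad \sum\|\mathcal A_k\xi_k\|^2\le CN. \tag{10}
$$

**Step 1: the size of the updates.** Write $M_k=\nabla_k+H_k+Z_k$, where
$$
Z_k=\theta Z_{k-1}+(1-\theta)\xi_k,\qquad H_k=\theta(H_{k-1}+\nabla_{k-1}-\nabla_k),
$$
and $Z_0=H_0=\nabla_0=0$. Note that $\|Z_k\|\le\sigma$.

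If $j\le k$ lie in the same refresh period, then $V_k\ge\beta^WV_j\ge V_j/4$ entrywise, so $\|\mathcal A_k\xi_j\|\le2\|\mathcal A_j\xi_j\|$. Earlier periods have total weight at most $\theta^{k-k^-}$ in $Z_k$. Jensen's inequality and the third condition in (4) give
$$
\sum\|\mathcal A_kZ_k\|^2\le4\sum\|\mathcal A_k\xi_k\|^2+\frac{\theta wK\sigma^2}{T\varepsilon}\le CN. \tag{11}
$$

Let $U=\sum\|\mathcal A_kM_k\|^2$. Young's convolution inequality gives $\sum\|H_k\|^2\le w^2(4L\Delta+\eta^2L^2U)$. By (5), (10) and (11), we get $U\le CN+3w^2\kappa^2U$. For $3w^2\kappa^2\le1/2$ it follows that
$$
U\le CN,\qquad \sum\|H_k\|^2\le CL\Delta . \tag{12}
$$

**Step 2: descent.** Smoothness gives
$$
f(X_{t+1})-f^*+\eta S_t\le\Delta+\tfrac12L\eta^2U-\eta\sum\langle A_k,H_k\rangle-\eta\sum\langle A_k,Z_k\rangle . \tag{13}
$$
By (5), (10) and (12), the terms involving $U$ and $H_k$ are at most $C\kappa\Delta$. For the last term, use $Z_k=\xi_k-\theta w(Z_k-Z_{k-1})$ and sum by parts:
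$$
\sum\langle A_k,Z_k\rangle=\sum\langle A_k,\xi_k\rangle-\theta w\langle A_t,Z_t\rangle+\theta w\sum_{k=2}^t\langle A_k-A_{k-1},Z_{k-1}\rangle . \tag{14}
$$

**Step 3: the change of the normalizer.** Let $\mu=\Gamma^2/(W\delta)\le\delta$. Entrywise, $|D_k-D_{k-1}|\le\mu$. So for every matrix $Y$,
$$
\|\widetilde{\mathcal A}_kY\|\le2\|\mathcal A_kY\|,\qquad |\langle(\mathcal A_k-\widetilde{\mathcal A}_k)\nabla_k,Y\rangle|\le\mu\|A_k\|\,\|\widetilde{\mathcal A}_kY\|. \tag{15}
$$
Since $\eta N=\kappa\ell^3\sqrt d\,\Delta/\nu$, the second condition in (4) gives
$$
\eta\mu\sqrt{NS_t/\delta}\le\sqrt{3\Delta\,\eta N\mu^2/\delta}\le\sqrt3\,\kappa\Delta . \tag{16}
$$

**Step 4: the terms of (14).** We show that each contributes at most $C\kappa\Delta$ to (13).

- *First sum.* By (10), (15) and (16), replacing $\langle A_k,\xi_k\rangle$ with $\varphi_k$ costs at most $C\kappa\Delta$. Moreover, $\sum\varphi_k^2\le16L\Delta\sum\|\mathcal A_k\xi_k\|^2\le CL\Delta N$. Lemma 4(c) then gives $-\eta\sum\varphi_k\le C\kappa\Delta$.

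- *Boundary term.* By (11), $\eta|\langle\nabla_t,\mathcal A_tZ_t\rangle|\le C\eta\sqrt{L\Delta N}\le C\kappa\Delta$.

- *Indices with $T\nmid k-1$.* Here $\widetilde{\mathcal A}_k=\mathcal A_{k-1}$, so
$$
A_k-A_{k-1}=\mathcal A_{k-1}(\nabla_k-\nabla_{k-1})+(\mathcal A_k-\widetilde{\mathcal A}_k)\nabla_k .
$$
The first part costs at most $w\eta^2L\sum\|\mathcal A_kM_k\|\|\mathcal A_kZ_k\|\le C\kappa^2\Delta$. The second costs at most $C\kappa\Delta$, by (11), (15) and (16).

- *Indices with $T\mid k-1$.* There are at most $K/T$ of these. Using $\eta K\le\kappa\Delta/\nu$ and the third condition in (4), they cost at most
$$
2\theta w\eta\sigma\sqrt{\frac{KS_t}{T\delta}}\le C\Delta\sqrt{\frac{\kappa\theta\sigma^2}{T\delta\nu}}\le C\kappa\Delta .
$$

The right side of (13) is thus at most $(1+C\kappa)\Delta$. Choosing $\kappa\le1/C$ completes the induction. ∎

### Proof of Theorem 1

Work on $\mathcal E$. Let $b_{k,i}=\max_jD_{k,ij}$ and $B_k=\operatorname{diag}(b_{k,1},\dots,b_{k,m})$. The nuclear norm is unitarily invariant, and is at most the sum of the Euclidean norms of the rows. Cauchy–Schwarz therefore gives $\|\nabla_k\|_*^2\le s_k\operatorname{tr}B_k$, and then
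$$
\Big(\sum_{k\le K}\|\nabla_k\|_*\Big)^2\le S_K\sum_{k\le K}\operatorname{tr}B_k . \tag{17}
$$

We have $b_{k,i}\le\delta+(\sum_jV_{k,ij})^{1/2}$. Group the rows into $[1,q_1]$ and the intervals $(q_r,2q_r]$, where $r=1,2,4,\dots$ and $q_r<m$. There are at most $2\ell$ such values of $r$. Cauchy–Schwarz within each group and Lemma 1 give
$$
\begin{aligned}
\operatorname{tr}B_k&\le m\delta+\sqrt{\min(q_1,m)\,v_k(0)}+\sum_r\sqrt{q_rv_k(q_r)}\\
&\le C\big(m\delta+\ell^{3/2}\sigma+\sqrt m\,\bar s_k\big)+C\sum_r\big(\ell^{3/2}\sqrt r\,\tau_r+q_r\delta+\sqrt{q_r}\,\bar s_k\big)\\
&\le C\big(\ell^{5/2}\sigma_*+m\delta+\sqrt m\,\bar s_k\big).
\end{aligned}
$$
By (6), $\sum_k\bar s_k\le2S_K$. By Lemma 3, $S_K/K\le2\kappa^{-1}\ell^4\sqrt d\,\nu$. Substituting these bounds into (17) proves the theorem. ∎

## B Proofs for Adam

Notation introduced in Appendices B and C is local. Rescale $f$ and $X$ so that $L=1$ and $\sigma=4$. This changes only $\eta$, $\varepsilon$ and $\Delta$, and the new $\Delta$ is determined by the original ratio $L\Delta/\sigma^2$.

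Let $A$ be a large absolute constant, and set $\gamma=(\Delta/(8AK))^{1/4}$. As $K\to\infty$, we have $\gamma\to0$ and $\gamma^2K/\ln K\to\infty$. We take $K_0$ large accordingly.

**The instance.** Let $a$ be the largest power of two with $a\le m$. Let $H$ be the $a\times a$ Sylvester–Hadamard matrix and $J$ the $a\times a$ all-ones matrix, both padded with zeros. The zero–one matrix $(J+H)/2$ has $b=a(a+1)/2$ ones. Put $E=(J+H)/(2\sqrt b)$. Then
$$
\|E\|=1,\qquad \|E\|_*\ge\frac{a^{3/2}-a}{2a}\ge\frac{\sqrt m}{10}.
$$

Define $h$ by $h(0)=0$ and $h'(x)=\max(-\gamma,\min(x,\gamma))$. Let $f(X)=h(\langle E,X\rangle)$ and $X_1=(\Delta/\gamma)E$. Write $x_k=\langle E,X_k\rangle$ and $g_k=h'(x_k)$. The oracle draws $\hat g_k\in\{-1,1\}$ with conditional mean $g_k$, and returns
$$
G_k=g_kE+(\hat g_k-g_k)J/\sqrt b .
$$
The noise has norm at most $2\sqrt2$, so this is a convex rank-one instance.

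On the support of $E$, every entry of $G_k$ equals $\hat g_k/\sqrt b$. Hence Adam gives, with $u_0=0$,
$$
u_k=\theta u_{k-1}+\hat g_k/w,\qquad x_{k+1}=x_k-\alpha_ku_k,\qquad \alpha_k=\frac{\eta}{\sqrt{(1-\beta^k)/b+\varepsilon}} .
$$
The sequence $\alpha_k$ is deterministic and nonincreasing, and $\sqrt k\,\alpha_k$ is nondecreasing. We will prove that, for an absolute constant $c'>0$,
$$
\sum_{k\le K}\mathbb P(|x_k|\ge\gamma)\ge c'K. \tag{18}
$$
Then, with probability at least $c'/2$, at least $c'K/2$ iterates have $\|\nabla_k\|_*\ge\gamma\sqrt m/10$. This proves Theorem 2.

Put $\alpha=\alpha_K$ and $\rho=\min(1,K/w)$. Unrolling the recursion,
$$
x_k=x_1-\sum_{j<k}c_{jk}\hat g_j,\qquad c_{jk}=\frac1w\sum_{i=j}^{k-1}\alpha_i\theta^{i-j},\qquad \alpha(1-\theta^{k-j})\le c_{jk}\le\alpha\rho\sqrt{K/j}.
$$

**Case 1: $\alpha\rho\le A\gamma^2=\Delta/(8\gamma^2K)$.** The drift $\sum_jc_{jk}g_j$ is at most $2\gamma K\alpha\rho\le x_1/4$. The remaining martingale has variance at most $x_1^2(1+\ln K)/(64\gamma^2K)$. By Chebyshev's inequality, each $x_k$ satisfies $x_k\ge x_1/2\ge\gamma$ with probability at least $1/2$.

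**Case 2: $\alpha\rho>A\gamma^2$ and $w\le\gamma^{-2}$.** Let $t=\lceil1/(32\gamma^2)\rceil$, so that $t\le K/2$ and $t\gamma^2\le1/16$. Fix $k>t$ and condition on $\mathcal F_{k-t-1}$. With sums over $k-t\le j<k$, write
$$
x_k=y-Z-\sum c_{jk}g_j,\qquad Z=\sum c_{jk}(\hat g_j-g_j),\qquad v^2=\sum c_{jk}^2,
$$
where $y$ is now fixed. The drift has absolute value at most $\gamma\sqrt t\,v\le v/4$.

We have $\mathbb EZ=0$ and $\mathbb EZ^2\ge v^2/2$, and Azuma's inequality gives $\mathbb EZ^4\le Cv^4$. The Paley–Zygmund inequality for $(y-Z)^2$ shows that $|y-Z|\ge v/2$ with probability at least an absolute constant. On that event $|x_k|\ge v/4$.

Finally, $1-\theta^i\ge i\gamma^2/2$ for $i\le t$. Hence
$$
v^2\ge\frac{\alpha^2\gamma^4t^3}{12}\ge\frac{A^2\gamma^2}{12\cdot32^3}\ge16\gamma^2
$$
when $A$ is large. This proves (18).

**Case 3: $\alpha\rho>A\gamma^2$ and $w>\gamma^{-2}$.** We first show that the energy $e_k=h(x_{k+1})/\alpha_k+wu_k^2/2$ is often large.

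For $k\ge2$, write $u=u_{k-1}$ and $y=\hat g_k-u$. Convexity, $h\ge0$ and $\alpha_k\le\alpha_{k-1}$ give
$$
e_k-e_{k-1}\ge I_k:=u(\hat g_k-g_k)-u^2+(y^2/2-g_ky)/w .
$$
Using $|u|\le1$ and $\gamma\le1/2$,
$$
\mathbb E_kI_k\ge\frac1{4w}-u^2,\qquad |I_k|\le3|u|+\frac4w,\qquad u^2\le\frac{2e_{k-1}}{w}.
$$

Let $\bar e=\rho/32$. Then $w\bar e=\min(w,K)/32\ge1000$. Define $\phi(e)=e-e^2/(2\bar e)$ for $e\le\bar e$, and $\phi(e)=\bar e/2$ otherwise. This function is nondecreasing, and $\phi'$ is $1/\bar e$-Lipschitz.

If $e_{k-1}\ge2\bar e$, then $|I_k|\le e_{k-1}/2$, so $\phi(e_k)=\phi(e_{k-1})$. Otherwise Taylor's inequality gives
$$
w\,\mathbb E_k[\phi(e_k)-\phi(e_{k-1})]\ge\frac{\phi'(e_{k-1})}{4}-\frac{20e_{k-1}}{\bar e}-\frac{16}{w\bar e}.
$$
In both situations the left side is at least $1/8-42\cdot\mathbf 1\{e_{k-1}>\bar e/200\}$. Sum over $2\le k\le K$, using $0\le w\phi(e_k)\le K/64$, to get
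$$
\sum_{k<K}\mathbb P(e_k>\rho/6400)\ge(K-1)/672 . \tag{19}
$$

Next we show that large energy rarely occurs near the minimizer. Let $\mu=\sqrt{\rho/w}/80$, and define
$$
\mathcal B_k=\{|x_k|<\gamma,\ |x_{k+1}|<\gamma,\ |u_k|\ge\mu\}.
$$
If $|x_{k+1}|<\gamma$, then $h(x_{k+1})/\alpha_k\le\rho/(2A)$. So for $A\ge6400$, the event in (19) implies $\mathcal B_k$ or $\max(|x_k|,|x_{k+1}|)\ge\gamma$.

Put $\psi(u)=\tanh(u/\mu)$ and $F_k=\psi(u_k)g_{k+1}$. Then $F_0=0$, $|F_k|\le\gamma$, and
$$
F_k-F_{k-1}=\psi(u_k)(g_{k+1}-g_k)+\big(\psi(u_k)-\psi(u_{k-1})\big)g_k .
$$
The first term is nonpositive because $h'$ is nondecreasing. On $\mathcal B_k$ it is at most $-\alpha\mu/2$. For the second term, use $|\psi'|\le1/\mu$, $|u\psi'(u)|\le1$ and $|\psi''|\le1/\mu^2$. Its conditional mean is at most
$$
\gamma\Big(\frac{\gamma}{\mu w}+\frac1w+\frac{2}{\mu^2w^2}\Big).
$$
Summing over $k<K$,
$$
\sum_{k<K}\mathbb P(\mathcal B_k)\le\frac{2K\gamma}{\alpha\mu^2w}\Big(\frac{\mu w}{K}+\gamma+\mu+\frac{2}{\mu w}\Big)\le\frac{CK\gamma^2}{\alpha\rho}\le\frac{CK}{A}.
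$$
Here we used $\mu\le\gamma$ and $1/(80\gamma)\le\mu w\le\sqrt K\le\gamma K$. For large $A$, this bound and (19) give (18). ∎

## C Proofs for Muon

Rescale so that $L=\sigma=1$. Set
$$
c_0=144^{-2},\qquad \rho=\Big(\frac{c_0m\Delta}{320K}\Big)^{1/4},\qquad \gamma=\frac{\rho}{\sqrt m},\qquad a=\eta\sqrt m .
$$
By increasing $K_0$, we can make $\rho$ as small as needed in terms of $\Delta$. It suffices to show that the average nuclear norm of the gradient is at least $\rho/4$.

The first two cases are noiseless. They use $f(X)=h(\langle E,X\rangle)$ with $E=[I_m\ 0]/\sqrt m$, $X_1=0$ and $h(0)=0$. Write $x_k=\langle E,X_k\rangle$ and $g_k=h'(x_k)$. Then $\|\nabla_k\|_*=\sqrt m|g_k|$, and Muon becomes
$$
u_k=\theta u_{k-1}+g_k/w,\qquad x_{k+1}=x_k-a\operatorname{sign}(u_k).
$$
We specify $h'$ on $[0,Ka]$. Outside this interval, it moves to zero with slope $\pm1$ and stays there.

**Case 1: $a\le\Delta/(2\gamma K)$.** Take $h'=-\gamma$. Then $\inf h\ge-\Delta/2-\gamma^2/2\ge-\Delta$, and every gradient has nuclear norm $\rho$.

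**Case 2: $a>\Delta/(2\gamma K)$, and either $w\ge c_0\rho^{-2}$ or $a\ge40\gamma/\sqrt w$.** Let $\omega=\min(1,a/(2\gamma))$ and $b=4\gamma/(w\omega)$. Take the 1-Lipschitz function
$$
h'(x)=-b-\gamma\sin\big(\omega(x/a+\tfrac12)\big)+\tfrac12\operatorname{dist}(x,a\mathbb Z).
$$

*The trajectory.* We claim that $x_k=(k-1)a$, so that $g_k=-b-\gamma\sin(\omega(k-\frac12))$. The partial sums
$$
C_k=\sum_{j\le k}\sin\big(\omega(j-\tfrac12)\big)=\frac{1-\cos\omega k}{2\sin(\omega/2)}
$$
lie in $[0,3/\omega]$. Summation by parts gives
$$
\sum_{j\le k}\theta^{k-j}(C_j-C_{j-1})\ge-3(1-\theta^k)/\omega .
$$
If the claim holds through step $k$, then $u_k\le(1-\theta^k)(-b+3\gamma/(w\omega))<0$. The claim follows by induction.

Since $\omega K\ge\min(K,\Delta/(4\gamma^2))\ge2$ and $C_K\ge0$,
$$
\sum_{k\le K}|g_k|\ge-\sum_{k\le K}g_k\sin\big(\omega(k-\tfrac12)\big)\ge\gamma\Big(\frac K2-\frac1{2\omega}\Big)\ge\frac{\gamma K}{4}.
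$$

*The initial gap.* The distance term integrates to $a^2/8$ over each step. If $a\ge40\gamma$, then $b\le4\gamma$, so $h(ka)\ge0$ for all $k\le K$. If $a<40\gamma$, the hypothesis of this case gives
$$
ab\le160\gamma^2/w\le\max\{\Delta/(2K),\,a^2/8\}.
$$
Hence $b\le5\gamma$, and
$$
h(ka)\ge k(a^2/8-ab)-2\gamma a/\omega\ge-\Delta/2-80\gamma^2 .
$$
In either situation, for $k<K$ and $0\le y\le a$,
$$
h(ka+y)-h(ka)\ge-6\gamma y+y^2/8\ge-72\gamma^2 .
$$
The extension outside $[0,Ka]$ loses at most $18\gamma^2$. Thus $\inf h\ge-\Delta$.

**Case 3: $w<c_0\rho^{-2}$ and $a<40\gamma/\sqrt w$.** Then $\iota:=\rho\sqrt w\le1/144$ and $\eta w\le1$. Take $f(X)=h(X_{11})$, where $h(0)=0$ and $h'(x)=\max(-\rho,\min(x,\rho))$. Let $x_k$ be the $(1,1)$ entry of $X_k$, with $x_1=\Delta/\rho$. We add scalar noise $\zeta_k$ to that entry only, so Muon gives $x_{k+1}=x_k-\eta\operatorname{sign}(u_k)$ for the scalar momentum $u_k$.

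We analyze the process in which the true gradient always equals $\rho$. It agrees with the actual run until $x_k<\rho$, after which the oracle switches the noise off.

Put $z_k=\sqrt w(u_k+\rho)$. Then $z_0=\iota$, and
$$
z_k=\bar z_k+\zeta_k/\sqrt w,\qquad \bar z_k=\theta z_{k-1}+2\iota/w .
$$
Let $\pi_k=\min(1,\sqrt w\,\bar z_k)$. Draw $\zeta_k\in\{-\pi_k,1\}$ with mean zero; its variance is $\pi_k$. Then $z_k\ge0$ and $\mathbb P(z_k>0\mid\mathcal F_{k-1})\le\pi_k$. Whenever $z_k=0$, the momentum is negative and Muon moves uphill.

Let $\psi(z)=z+1-e^{-z}$. On $[0,\infty)$ it is concave, with $1\le\psi'\le2$ and $\psi''(z)=-e^{-z}$. Therefore
$$
\mathbb E_k\psi(z_k)\le\psi(\bar z_k)-\frac{e^{-\bar z_k}\pi_k}{6w},\qquad \psi(\bar z_k)\le\psi(z_{k-1})+\frac{4\iota-z_{k-1}}{w}.
$$
Using $z_{k-1}\ge\bar z_k-2\iota$ and $e^{-\bar z_k}\pi_k\ge\pi_k-\bar z_k$, we obtain
$$
6w\,\mathbb E_k[\psi(z_k)-\psi(z_{k-1})]\le36\iota-\pi_k\le\tfrac14-\pi_k .
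$$

Let $B_t$ count the indices $1\le k\le t$ with $z_k>0$. Then $Y_t=B_t-t/4+6w\psi(z_t)$ is a supermartingale with $Y_0\le w$. Conditionally on the past, each increment lies in an interval of length $25\sqrt w$. By Hoeffding's lemma, $\exp((Y_t-t/4)/(400w))$ is also a supermartingale.

The maximal inequality now shows that, with probability at least $1-1/e$, we have $B_t\le t/2+401w$ for all $t$. On this event,
$$
x_{t+1}\ge x_1-\eta(2B_t-t)\ge\Delta/\rho-802\ge\rho\qquad\text{for all }t .
$$
So every gradient has nuclear norm $\rho$. The three cases cover all $\eta$ and $\theta$, which proves Theorem 3. ∎
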